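# Almost surely convergent upper bounds in global minimization with nonlinear equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A spatial branch-and-bound method can stop with a guarantee only after it has verified the existence of nearly optimal feasible points. For equality constraints, Füllner, Kirst and Stein achieve this under the linear independence constraint qualification (LICQ). Random right-hand sides restore LICQ in general only if the order of smoothness grows with the number of free variables. We show that one more random number per equation makes both LICQ and such smoothness unnecessary. Allocate a separate variable to each of the $m$ equations, and perturb its linear coefficient along with all right-hand sides. Suppose that the data and the derivatives of the equations with respect to these $m$ variables are continuous, and that these derivatives are uniformly Hölder continuous in the same variables, with any positive exponent. Then, almost surely, a branch-and-bound algorithm based on Miranda's theorem encloses the minimal value of the perturbed problem to any given accuracy, or proves its infeasibility, in finitely many steps. The Hölder condition cannot be dropped. For $m\ge3$ and sufficiently many variables we construct $C^1$ constraints for which most of the perturbed problems are feasible, but become infeasible under arbitrarily $C^1$-small changes. Both results rest on a connection with Nikodym sets.

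**Keywords** Branch-and-bound · Feasibility verification · Theorem of Miranda · Random perturbations · Nikodym sets

**Mathematics Subject Classification** 90C26 · 90C31 · 28A75

## 1 Introduction

This article is concerned with valid upper bounds for the globally minimal value $v^*$ of the problems

$$
P(a,b,c):\quad \min_{(x,y)\in B} f(x,y)\quad\text{s.t.}\quad h_j(x,y)+a_jx_j=b_j,\ j\in J,\qquad g_i(x,y)\le c_i,\ i\in I.
$$

Here $J=\{1,\dots,m\}$ with $1\le m\le n$, the set $I$ is finite and possibly empty, and $B=B_x\times B_y\subset\mathbb R^m\times\mathbb R^{n-m}$ is a box with nonempty interior. For $(a,b,c)=0$ this is a general nonlinear program in which a separate variable $x_j$ has been allocated to each equation. The allocation is arbitrary. If $x_j$ occurs in $h_j$ anyway, the parameters do not change the sparsity pattern.

Our only requirement on the data is the following.

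**Assumption 1.1** The functions $f$, $g_i$, $h=(h_1,\dots,h_m)$ and the partial Jacobian $D_xh$ are continuous on $B$. There are $\alpha\in(0,1]$ and $L\ge1$ with
$$
\|D_xh(x,y)-D_xh(\tilde x,y)\|\le L\|x-\tilde x\|^\alpha\qquad\text{for all }x,\tilde x\in B_x,\ y\in B_y .
$$

No differentiability with respect to $y$ is needed, and feasible points may lie on the boundary of $B$.

Points which satisfy the constraints only up to a tolerance do not yield valid upper bounds [16]. Rigorous methods therefore verify that small boxes contain exactly feasible points [5,14]. Füllner, Kirst and Stein [10] use Miranda's theorem for this purpose and prove that the resulting bounds converge to $v^*$ if LICQ holds at all globally minimal points. The approach is extended to inequality constraints in [9]. For square systems the topological degree verifies all robust solutions without any constraint qualification [8]. For underdetermined systems with inequalities, no algorithm based on function enclosures does so in general [7,8].

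In [10], LICQ is regarded as mild because it is generic [11], so that small changes of the data should restore it. To turn this into a guarantee, one has to name a perturbation which works without knowledge of the data. The classical choice is a random right-hand side [20]. It is justified for semialgebraic data [3], and by Sard's theorem for equations of class $C^{n-m+1}$ [19] or $C^{n-m,1}$ [2]. The growth of this order with $n-m$ is unavoidable [21]. Moreover, the singular maps of Kaufman [13] and Bates [1] show that feasibility verification itself can fail for almost all right-hand sides in an open set (see Example 5.2). Randomizing all $mn$ linear coefficients gives LICQ by a dimension count if $h$ is $C^2$ in all variables, but this destroys sparsity.

We prove that the $m$ coefficients $a_j$ remove the dependence on the dimension, and we show that the remaining regularity requirement cannot be dropped.

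- Under Assumption 1.1, for almost all $(a,b,c)$ the points at which Miranda's test eventually succeeds are dense in the feasible set (Theorem 4.2). A branch-and-bound algorithm for $P(a,b,c)$ then terminates with valid bounds for every positive tolerance (Corollary 4.3).
- This is not a transversality theorem. For every finite order of smoothness and sufficiently large $n-m$, LICQ may fail at some feasible point for *all* small $(a,b)$ (Example 5.1).
- For merely continuously differentiable data, the class considered in [10], the statement is false if $m\ge3$ and $n-m$ is large (Theorem 5.3).

The idea is as follows. A solution $(x,y)$ of the equations remains a solution when each pair $(a_j,b_j)$ slides along a line of slope $x_j$, and almost every such slide makes the Jacobian regular. Thus the exceptional parameters can be left along straight lines. Nikodym [18] showed that sets with this property may have positive measure, and this is what happens for $C^1$ data. Under Assumption 1.1, however, the lines may be thickened by a power of the distance travelled. We show that this forces measure zero.

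Section 2 reduces termination to a density property. Section 3 contains the estimate for slides, which we apply in Section 4. The counterexamples follow in Section 5, and Section 6 closes with some remarks.

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, $\operatorname{vol}$ is Lebesgue measure, and $\operatorname{Diag}(a)$ is the diagonal matrix with entries $a_j$. For $z=(a,b)$ we put
$$
H_z(x,y)=h(x,y)+\operatorname{Diag}(a)x-b .
$$

## 2 Upper bounds in branch-and-bound algorithms

The material of this section is standard. We include it because we must verify points close to a minimal point, and not the minimal point itself.

### 2.1 Miranda's theorem

**Theorem 2.1** (Miranda [17]) *Let $Z=[\underline x,\overline x]\subset\mathbb R^m$ and let $F:Z\to\mathbb R^m$ be continuous. If, for each $j$, we have $F_j\le0$ on the facet $x_j=\underline x_j$ and $F_j\ge0$ on the facet $x_j=\overline x_j$, then $F$ has a zero in $Z$.*

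In particular, a continuous map $F$ has a zero in the cube $Z=\{x:\|x-\hat x\|\le r\}$ if some nonsingular matrix $A$ satisfies
$$
\|A^{-1}F(x)-(x-\hat x)\|\le r\qquad\text{for all }x\in Z, \tag{1}
$$
because $A^{-1}F$ then has the required signs.

**Definition 2.2** A feasible point $(x,y)$ of $P(a,b,c)$ is *regular* if $x\in\operatorname{int}B_x$, $g_i(x,y)<c_i$ for all $i\in I$, and $D_xH_z(x,y)$ is nonsingular.

### 2.2 The branch-and-bound framework

Let $\varphi$ be $f$, a function $g_i$, or an entry of $H_z$ or $D_xH_z$. We assume that for every box $X\subseteq B$, possibly degenerate, a compact interval $[\varphi](X)\supseteq\varphi(X)$ is available, and that its length tends to zero uniformly with the diameter of $X$. We work in exact arithmetic. The constants $\alpha$ and $L$ need not be known.

**Algorithm 1**

*Input:* $P(a,b,c)$ and $\varepsilon>0$. Set $\mathcal L=\{B\}$ and $u=+\infty$.

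1. Bisect all edges of every box in $\mathcal L$, and replace it by the resulting sub-boxes.
2. For every $X\in\mathcal L$ whose midpoint $(\hat x,\hat y)$ has a nonsingular matrix $A=D_xH_z(\hat x,\hat y)$, put
$$r=2\|A^{-1}H_z(\hat x,\hat y)\|,\qquad Z=\{x:\|x-\hat x\|\le r\}\times\{\hat y\}.$$
Replace $u$ by $\min\{u,\max[f](Z)\}$ if
   - $Z\subseteq B$,
   - $\max[g_i](Z)\le c_i$ for all $i\in I$, and
   - $\|A^{-1}A'-\mathrm{Id}\|\le\frac12$ for all $A'\in[D_xH_z](Z)$.
3. Remove every $X\in\mathcal L$ with $0\notin[H_z](X)$, with $\min[g_i](X)>c_i$ for some $i$, or with $\min[f](X)>u$.
4. If $\mathcal L=\emptyset$, report infeasibility and stop. Otherwise put $\ell=\min_{X\in\mathcal L}\min[f](X)$. Stop if $u-\ell\le\varepsilon$, and go to Step 1 if not.

**Proposition 2.3** *The bounds of Algorithm 1 satisfy $\ell\le v^*\le u$, and a report of infeasibility is correct. The algorithm terminates if the regular points are dense in the feasible set, which includes the case that this set is empty.*

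*Proof* If the tests in Step 2 are passed, the mean value inequality gives (1) for $F=H_z(\cdot,\hat y)$. Hence $Z$ contains a feasible point, and $u\ge v^*$. A box containing a globally minimal point is therefore never removed. This proves the first assertion.

Suppose that the regular points are dense and that the algorithm does not terminate. Every accumulation point of the midpoints of boxes attaining $\ell$ is feasible. Thus the problem is feasible, and $\ell\to v^*$. Choose a regular point $p$ with $f(p)<v^*+\varepsilon/2$.

If a box containing $p$ is ever removed, then $u<f(p)$ from that time on. Otherwise there are boxes in $\mathcal L$ which shrink to $p$. Along them, $A$ tends to a nonsingular matrix and $r\to0$. The tests are then eventually passed, and $\limsup u\le f(p)$. In both cases $u-\ell\le\varepsilon$ holds after finitely many iterations, a contradiction. □

## 3 Sliding along lines

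We move a random point along a line whose slope may depend on the point in an arbitrary way. A slide of one fixed length can concentrate the distribution on a very small set. We show that this cannot happen if the length is drawn from $N$ dyadic scales and the result is blurred at a scale $2^{-O(N)}$.

Let $Q_i(t)$ be the half-open dyadic interval of length $2^{-i}$ containing $t\in\mathbb R$.

### 3.1 The planar case

The overlap count in the next proof goes back to Córdoba [4], and the use of energies for projections to Kaufman [12]. For a single scale these arguments lose a factor $\log(1/\delta)$. The point of the lemma is that this loss occurs only once for all scales together.

**Lemma 3.1** *Let $\mu$ be a finite Borel measure of mass $|\mu|$ on the triples $\omega=(a,b,x)\in\mathbb R^3$. Suppose that its $(a,b)$-marginal has a density which is at most $\Lambda$ and vanishes for $|b|>R$. For $\delta>0$ put*
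$$
p_i(a',b')=\frac{2^i}{2\delta}\,\mu\{\omega:\ a\in Q_i(a'),\ |b'-b-(a'-a)x|\le\delta\}.
$$
*Then, for all $N\in\mathbb N$,*
$$
\sum_{i=N}^{2N-1}\int_{\mathbb R^2}p_i^2\ \le\ \Lambda|\mu|\,\big(3N+324\log(1+R/\delta)\big).
$$

*Proof* Let $Q$ be a dyadic interval of length $\eta=2^{-i}$ with midpoint $a_Q$, and let $\mu_Q$ be the restriction of $\mu$ to $a\in Q$. The line belonging to $\omega$ has the height $\beta_Q(\omega)=b+(a_Q-a)x$ over $a_Q$. For two triples with $a,\tilde a\in Q$ put
$$
w=|\beta_Q(\omega)-\beta_Q(\tilde\omega)|,\qquad s=\eta|x-\tilde x| .
$$
Since $|a_Q-\tilde a|\le\eta/2$, we have
$$
|\tilde b-b-(\tilde a-a)x|\le w+s/2. \tag{2}
$$
For $\lambda>0$ define the energy
$$
\Phi_i(\lambda)=\sum_{|Q|=\eta}\frac1\eta\iint\frac{d\mu_Q(\omega)\,d\mu_Q(\tilde\omega)}{\delta+w+\lambda s}.
$$

*The energy is bounded.* We insert (2) and integrate first over $(\tilde a,\tilde b)\in Q\times[-R,R]$. This gives
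$$
0\le\Phi_i(1)\le2\Lambda|\mu|\log(1+R/\delta). \tag{3}
$$

*The energy increases with $i$.* The kernel
$$
\frac1{\delta+w+\lambda s}=\int_0^\infty e^{-t\delta}\,e^{-tw}\,e^{-t\lambda s}\,dt
$$
is positive semidefinite, because $e^{-|\cdot|}$ has a nonnegative Fourier transform and products of positive semidefinite kernels are positive semidefinite. Hence the double integral over $Q$ is at most twice the sum of the double integrals, with the same kernel, over the two halves of $Q$. For a pair in one half, the quantities $w',s'$ belonging to this half satisfy $w'\le w+s/4$ and $s'=s/2$. Thus $w'+s'\le w+\frac34s$, and
$$
\Phi_i(3/4)\le\Phi_{i+1}(1). \tag{4}
$$

*The increment controls $p_i$.* Consider the strips of vertical width $2\delta$ around two lines over $Q$. They can meet only if $w\le2\delta+s/2$, and their intersection has area at most $2\delta\eta\min\{1,4\delta/s\}$. Therefore
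$$
\int p_i^2\le\sum_Q\frac1\eta\iint_{w\le2\delta+s/2}\min\Big\{\frac1{2\delta},\frac2s\Big\}\,d\mu_Q\,d\mu_Q .
$$
For the pairs with $s<\delta$ in this integral, the left-hand side of (2) is at most $3\delta$. By the density bound they contribute at most $3\Lambda|\mu|$. For the pairs with $s\ge\delta$ we have $\delta+w+s\le\frac92s$, so that
$$
\frac1{\delta+w+\frac34s}-\frac1{\delta+w+s}\ge\frac{s/4}{(9s/2)^2}=\frac1{81s}.
$$
Together with (4) this yields
$$
\int p_i^2\le3\Lambda|\mu|+162\big(\Phi_{i+1}(1)-\Phi_i(1)\big).
$$
The sum over $i$ telescopes, and (3) completes the proof. □

### 3.2 Several equations

**Definition 3.2** A sequence $(z_N)$ of random vectors in $\mathbb R^{2m}$ is *diffuse* if for every $\varepsilon>0$ there is $\tau>0$ such that $\mathbb P(z_N\in S)\le\varepsilon$ for all $N$ and all Borel sets $S$ with $\operatorname{vol}S\le\tau$.

Fix $K\ge1$. Given $z=(a,b)$ and $x\in\mathbb R^m$, a *slide of order $N$ in component $j$* is performed as follows, using fresh random numbers. Draw $i$ uniformly from $\{N,\dots,2N-1\}$, then $a_j'$ uniformly from $Q_i(a_j)$, and $U$ uniformly from $[-1,1]$. Replace $(a_j,b_j)$ by
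$$
\big(a_j',\ b_j+(a_j'-a_j)x_j+2^{-KN}U\big),
$$
and keep the other components of $z$.

**Lemma 3.3** *Let $(z_N,x_N)$ be uniformly bounded random vectors with arbitrary joint distributions, and let $z_N'$ arise from them by a slide of order $N$ in component $j$. If $(z_N)$ is diffuse, then $(z_N')$ is diffuse and uniformly bounded.*

*Proof* Boundedness is clear. Given $\varepsilon$, choose $\tau$ as in Definition 3.2 and put $\Lambda=1/\tau$. The vector $z_N$ has a density $\pi_N$, and $\operatorname{vol}\{\pi_N>\Lambda\}\le\tau$. Hence the event $\Omega_N=\{\pi_N(z_N)\le\Lambda\}$ has probability at least $1-\varepsilon$.

Let $\zeta$ collect the $2m-2$ components of $z_N$ which are not changed. Restrict the law of $(\zeta,a_j,b_j,x_j)$ to $\Omega_N$ and disintegrate it as $\mu_\zeta\,d\zeta$. Then $\int|\mu_\zeta|\,d\zeta\le1$, and almost every $\mu_\zeta$ satisfies the assumptions of Lemma 3.1, with $R$ independent of $N$.

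On $\Omega_N$ the density of $z_N'$ is the mean of the $N$ corresponding functions $p_i$, with $\delta=2^{-KN}$. By convexity and Lemma 3.1, its squared $L^2$-norm is at most
$$
\Lambda\big(3+324N^{-1}\log(1+R\,2^{KN})\big)\le C\Lambda,
$$
where $C$ does not depend on $N$. The Cauchy–Schwarz inequality gives
$$
\mathbb P(z_N'\in S)\le\varepsilon+(C\Lambda\operatorname{vol}S)^{1/2},
$$
and the assertion follows. □

## 4 Convergent upper bounds for almost all parameters

### 4.1 Feasibility verification in a single box

We first ignore the inequalities. Let $X=X_x\times X_y\subseteq B$ be a box with $\operatorname{int}X_x\neq\emptyset$. Denote by $E(X)$ the set of all $z\in\mathbb R^{2m}$ such that $H_z$ has a zero in $X$, but no zero in $(\operatorname{int}X_x)\times X_y$ at which $D_xH_z$ is nonsingular. By compactness of $X$ and the implicit function theorem, $E(X)$ is closed.

**Proposition 4.1** *Under Assumption 1.1 we have $\operatorname{vol}E(X)=0$.*

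*Proof* Suppose that a compact set $E\subseteq E(X)$ has positive volume. Let $z$ be uniformly distributed on $E$. Let $(x,y)$ be a zero of $H_z$ in $X$ which depends measurably on $z$, for instance the lexicographically smallest one. Fix
$$
K>3m(m+1+1/\alpha),\qquad\text{and put}\quad\delta=2^{-KN}.
$$
Let $z_N=(a',b')$ arise from $z$ by successive slides of order $N$ in the components $1,\dots,m$, all with the same $x$. By $m$ applications of Lemma 3.3, the sequence $(z_N)$ is diffuse. By construction,
$$
\|H_{z_N}(x,y)\|\le\delta. \tag{5}
$$
Below, $C$ denotes constants independent of $N$, and $N$ is large.

*Step 1: $z_N$ lies in $E$ with probability tending to one.* We have $\|z_N-z\|\le C2^{-N}$. As $E$ is compact, the volume of $\{z'\notin E:\operatorname{dist}(z',E)\le C2^{-N}\}$ tends to zero. The claim follows because $(z_N)$ is diffuse.

*Step 2: the Jacobian becomes regular.* Let $A=D_xh(x,y)+\operatorname{Diag}(a')$, with leading principal minors $\Delta_1,\dots,\Delta_m$, and put $\Delta_0=1$. Conditionally on $z$ and on the drawn scales, the $a_j'$ are independent and uniform on intervals of length at least $4^{-N}$. Moreover,
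$$
\Delta_j=a_j'\Delta_{j-1}+\tilde\Delta_j,
$$
where $\Delta_{j-1}$ and $\tilde\Delta_j$ do not depend on $a_j'$. Hence $\mathbb P(|\Delta_j|<8^{-N}|\Delta_{j-1}|)\le2^{1-N}$. With probability tending to one we therefore have $|\det A|\ge8^{-mN}$, and by Cramer's rule
$$
\|A^{-1}\|\le\Gamma:=C\,8^{mN}. \tag{6}
$$

*Step 3: if (6) holds, a segment close to $z_N$ avoids $E$.* Put
$$
t_0=8\Gamma\delta,\qquad t_1=\tfrac12(8\Gamma L)^{-1/\alpha}.
$$
Then $t_1\to0$ and $t_0/t_1\to0$. Let $s_j=1$ if $x_j$ lies in the lower half of the $j$-th edge of $X_x$, and $s_j=-1$ otherwise. Choose $q\in(4\Gamma)^{-1}\mathbb Z^m$ with $\|q-As\|\le1/(8\Gamma)$. Since $\|q\|\le C$, the vector $q$ belongs to a deterministic set $\mathcal Q_N$ of at most $C\Gamma^m$ bounded vectors.

Let $t\in[t_0,t_1]$ and $z^t=z_N+t(0,q)$. The cube $Z$ with center $x+ts$ and radius $t/2$ lies in $\operatorname{int}X_x$ and within distance $2t$ of $x$. For $\tilde x\in Z$, Assumption 1.1, (5) and (6) give
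$$
\|A^{-1}H_{z^t}(\tilde x,y)-(\tilde x-x-ts)\|\le\Gamma\delta+\Gamma L(2t)^{1+\alpha}+\frac t8\le\frac t8+\frac t4+\frac t8=\frac t2 .
$$
By (1), $H_{z^t}(\cdot,y)$ has a zero in $Z$. At this zero $\|A^{-1}D_xH_{z^t}-\mathrm{Id}\|\le\Gamma L(2t)^\alpha\le\frac18$, so $D_xH_{z^t}$ is nonsingular. Thus $z^t\notin E$.

*Step 4: few points of $E$ have such a segment.* For $q\in\mathcal Q_N$ let
$$
E_q=\{z'\in E:\ z'+t(0,q)\notin E\ \text{ for all }t\in[t_0,t_1]\}.
$$
This set is relatively open in $E$. Its translates $E_q+kt_0(0,q)$, $k=0,\dots,\lfloor t_1/t_0\rfloor$, are pairwise disjoint and lie in a fixed bounded set. Hence $\operatorname{vol}E_q\le Ct_0/t_1$. By the choice of $K$, the union $S_N=\bigcup_{q\in\mathcal Q_N}E_q$ satisfies
$$
\operatorname{vol}S_N\le C\,\Gamma^{m+1+1/\alpha}\delta\to0 .
$$
Steps 1–3 show that $\mathbb P(z_N\in S_N)\to1$. This is impossible for a diffuse sequence. □

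### 4.2 The general case

**Theorem 4.2** *Let Assumption 1.1 hold. Then for all $(a,b,c)$ outside a set of measure zero, which does not depend on $f$, the regular points are dense in the feasible set of $P(a,b,c)$.*

*Proof* Let $\mathcal X$ be the countable family of boxes obtained from $B$ by repeatedly bisecting all edges. We exclude all parameters with $z\in\bigcup_{X\in\mathcal X}E(X)$. They form a null set by Proposition 4.1, which already proves the theorem for $I=\emptyset$.

For $I\ne\emptyset$ and $X\in\mathcal X$, consider the lower semicontinuous function
$$
\gamma_X(z,c)=\min\Big\{\max_{i\in I}\,(g_i(p)-c_i):\ p\in X,\ H_z(p)=0\Big\},
$$
with $\min\emptyset=+\infty$. Adding $t$ to all $c_i$ lowers $\gamma_X$ by $t$. By Fubini's theorem, $\{\gamma_X=0\}$ is a null set. We exclude these sets as well.

For any remaining parameter, let $X\in\mathcal X$ be an arbitrarily small box containing a given feasible point. Then $\gamma_X\le0$, and hence $\gamma_X<0$. So $X$ contains a zero of $H_z$ at which all inequalities are strict. Choose $X'\in\mathcal X$ with $X'\subseteq X$ which contains this zero and on which all inequalities are strict. Since $z\notin E(X')$, the box $X'$ contains a regular point. □

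Together with Proposition 2.3 we obtain the announced result.

**Corollary 4.3** *Let Assumption 1.1 hold, and let $(a,b,c)$ be drawn from any distribution with a Lebesgue density. With probability one, Algorithm 1 terminates for every continuous objective function and every $\varepsilon>0$. It either correctly reports that $P(a,b,c)$ is infeasible or returns bounds $\ell\le v^*\le u$ with $u-\ell\le\varepsilon$.*

The distribution may be concentrated arbitrarily close to the origin.

The variable $y$ is never moved in the proof of Proposition 4.1. Theorem 4.2 therefore remains true if $B_y$ is any compact metric space: one replaces the factors $X_y$ by a countable base of closed balls. This covers, for example, bounded integer variables and compact sets of functions.

## 5 Limits of the result

In this section $I=\emptyset$ and $d=n-m$. Whenever fewer than $m$ functions $h_j$ are specified, the others are $h_j=x_j$, with $x_j\in[-1,1]$ and $|a_j|,|b_j|\le\frac14$.

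We call a feasible problem *unstable* if $h$ is the $C^1$-limit of maps $h^l$ for which the problem is infeasible. Finitely many enclosures of $h$ and $Dh$ which contain the true ranges in their interiors are also valid for $h^l$, if $l$ is large. Hence no valid method based on such enclosures can find a finite upper bound for an unstable problem.

All constructions use the following device. The cube $[-1,1]^d$ contains the $2^d$ cubes of radius $\frac13$ centered at $\{\pm\frac12\}^d$. By iterating this, we can attach to the nodes $\nu$ of any rooted tree with at most $2^d$ children per node cubes $Y_\nu$ and smooth functions $\psi_\nu:\mathbb R^d\to[0,1]$ such that

- $\psi_\nu=1$ on $Y_\nu$,
- the functions of the children of $\nu$ have disjoint supports in $Y_\nu$, and
- at level $l$ their derivatives of order $k$ are $O(3^{kl})$.

### 5.1 Two examples of arbitrary finite smoothness

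We recall a construction in the manner of [1,13,21]. Let $k\in\mathbb N$, $G=3^k+1$ and $2^d\ge G^2$. Label the children of each node by $t_\nu\in\{0,\dots,G-1\}^2$, and put
$$
\kappa^l=-(\tfrac12,\tfrac12)+\sum_{i=1}^l\ \sum_{\nu\text{ of level }i}G^{-i}\,t_\nu\,\psi_\nu .
$$
These maps converge in $C^k$ to some $\kappa:\mathbb R^d\to\mathbb R^2$. The image of $\kappa^l$ is a finite union of segments, since at each point at most one $\psi_\nu$ has a value in $(0,1)$. On the other hand, expansions in base $G$ show that every point of $[-\frac12,\frac12]^2$ equals $\kappa(y)$, where $y$ is the limit of the cubes along a branch. At such points $D\kappa(y)=0$. Let $B=[-1,1]^n$.

*Example 5.1 (LICQ is not restored)* Let $h_1(x,y)=\kappa_1(y)-\kappa_2(y)x_1$. For $\|(a,b)\|\le\frac14$ choose $y$ with $\kappa(y)=(b_1,a_1)$ and $D\kappa(y)=0$. At this $y$ the first equation holds for every $x$, and its gradient vanishes. For constant $f$, the assumption of [10] is thus violated for all these parameters, although Corollary 4.3 applies.

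*Example 5.2 (Right-hand sides alone do not suffice)* Let $m\ge2$ and $(h_1,h_2)=\kappa(y)$, and keep $a_1=a_2=0$. Almost every $(b_1,b_2)\in[-\frac12,\frac12]^2$ is attained by $\kappa$, but by none of the $\kappa^l$. The corresponding problems are unstable.

### 5.2 Continuous differentiability does not suffice

The next construction combines the tree above with a Venetian blind construction of the kind used for Nikodym and Kakeya sets [6,15]. Each branch tries to guess the coefficients $a$. The blinds ensure that wrong guesses are relevant for only few right-hand sides. We have not tried to reduce the dimension.

**Theorem 5.3** *Let $m\ge3$, $n-m\ge307$ and $\varepsilon>0$. There are a box $B$, a map $h\in C^1(\mathbb R^n,\mathbb R^m)$ and a box $\mathcal P\subset\mathbb R^{2m}$ of positive volume, centered at the origin, with the following property. For all $(a,b)\in\mathcal P$ outside a set of volume at most $\varepsilon\operatorname{vol}\mathcal P$, the problem is feasible, it is unstable, and LICQ fails at every feasible point.*

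*Proof* It suffices to treat $m=3$. Put $\Theta=2^{25}$, $T=\Theta^{12}$, $N_k=\Theta^k$ and $\eta_k=N_k^{-4}$, so that $\eta_{k-3}=T\eta_k$. We take $k_0$ large. Constants $C$ may depend on $\Theta$ and $n$, but not on $k_0$.

*Step 1: the tree.* The levels $l=0,1,2,\dots$ are grouped into consecutive *stages* $k=k_0,k_0+1,\dots$. Stage $k$ has $5N_k$ levels, starts at level $l_k$, and treats the component $j\in\{1,2,3\}$ with $j\equiv k \pmod 3$. Nodes of level $l_k$ are called *initial*.

Let $\sigma$ be the piecewise linear function on $[0,5]$ with the values $0,0,1,-1,0$ at $0,1,2,4,5$. Put $w_0=1$ and, for $l$ in stage $k$,
$$
\sigma_l=\sigma\big((l-l_k)/N_k\big),\qquad w_{l+1}=\tfrac14(1+1/N_k)\,w_l\le0.26\,w_l .
$$

Each node $\nu$ carries a center $x_\nu\in\mathbb R^3$, a guess $a_\nu\in\mathbb R^3$, and an affine map $\lambda_\nu:\mathbb R^3\to\mathbb R^3$ with derivative $-\operatorname{Diag}(a_\nu)$. All three vanish at the root. The children $\nu'$ of a node $\nu$ of level $l$ are indexed by $t\in\{\pm1,\pm3\}^3$ and an integer $q$, where $|q|\le T/2$ if $\nu$ is initial and $q=0$ otherwise. With the unit vector $e_j$, we set
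$$
a_{\nu'}=a_\nu+q\eta_ke_j,\qquad x_{\nu'}=x_\nu+\frac{\sigma_lw_lt_j}{\eta_k}\,e_j,\qquad\lambda_{\nu'}(x_{\nu'})=\lambda_\nu(x_{\nu'})+w_lt .$$
A node has at most $64(T+1)\le2^{307}$ children, so the cubes $Y_\nu$ and functions $\psi_\nu$ are available.

For given $(a,b)$, define the residual $\rho_\nu=b-\operatorname{Diag}(a)x_\nu-\lambda_\nu(x_\nu)$. As $\sigma_{l_k}=0$, it obeys
$$
\rho_{\nu',i}=\rho_{\nu,i}-w_l\,\tau_{l,i}\,t_i,\qquad\tau_{l,j}=1+\theta\sigma_l,\qquad\tau_{l,i}=1\ \ (i\ne j). \tag{7}
$$
Here $\theta=(a_j-a_{\nu',j})/\eta_k$ is constant along a branch during the stage.

*Step 2: the map $h$.* Define radii
$$
r_{l,i}=\sum_{l'\ge l}2^{l'-l}s_{l',i},\qquad s_{l,j}=N_k^2w_l+\frac{3|\sigma_l|w_l}{\eta_k},\qquad s_{l,i}=N_k^2w_l\ \ (i\ne j).
$$
We have $2^{l'-l}w_{l'}\le0.52^{l'-l}w_l$, and $\sigma_l$ vanishes on the first $N_k$ levels of stage $k$. For $l$ in stage $k$ it follows that
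$$
N_k^2w_l\le r_{l,i}\le Cw_l/\eta_k,\qquad\text{and}\qquad r_{l,i}\le CN_k^2w_l\quad\text{if }i\ne j\text{ or }l=l_k. \tag{8}
$$

Choose a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-1,1]$ and support in $[-2,2]$. For $\nu$ of level $l$ put
$$
X_\nu=\{x:|x_i-x_{\nu,i}|\le r_{l,i}\ \forall i\}\times Y_\nu,\qquad\chi_\nu(x,y)=\psi_\nu(y)\prod_{i=1}^3\chi\Big(\frac{x_i-x_{\nu,i}}{r_{l,i}}\Big).
$$
Since $r_{l,i}=s_{l,i}+2r_{l+1,i}$, the functions $\chi_{\nu'}$ of the children of $\nu$ have disjoint supports in $X_\nu$. Let $B$ be the box of the root, and let
$$
h^l=\sum_{\nu'\text{ of level }1,\dots,l}\chi_{\nu'}\,(\lambda_{\nu'}-\lambda_\nu),
$$
where $\nu$ is the parent of $\nu'$. Then $h^l=\lambda_\nu$ on $X_\nu$ for each $\nu$ of level $l$.

For $\nu$ of level $l$, (8) shows that on $X_\nu$
$$
\|\lambda_{\nu'}-\lambda_\nu-w_lt\|\le CN_k^{-2}w_l\le w_l. \tag{9}
$$
At each point at most one of all the gradients $\nabla\chi_{\nu'}$ is nonzero. Its contribution to the derivative is at most $C(3^lw_l+N_k^{-2})$. The terms $\chi_{\nu'}D(\lambda_{\nu'}-\lambda_\nu)$ contribute at most $\eta_{k-3}$ per stage. Hence $h^l$ converges in $C^1$ to a map $h=h^\infty$. By (9),
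$$
\|h^{l'}-\lambda_\nu\|\le6w_l\quad\text{on }X_\nu\qquad(\nu\text{ of level }l\le l'\le\infty). \tag{10}
$$
Along an infinite branch the boxes $X_\nu$ shrink to a point, and at this point $Dh=(-\operatorname{Diag}(\lim a_\nu),0)$.

*Step 3: feasibility.* For an initial node $\nu$ of stage $k$ let
$$
\mathcal A_\nu=\{a:\ |a_i-a_{\nu,i}|\le\eta_{k(i)}\ \forall i\},
$$
where $k(i)\in\{k-3,k-2,k-1\}$ and $k(i)\equiv i\pmod3$. Let $\frac12\mathcal A_\nu$ be the concentric box of half the size, and put $\mathcal P=\frac12\mathcal A_{\rm root}\times[-4,4]^3$.

For $(a,b)\in\mathcal P$ we construct a branch with $a\in\frac12\mathcal A_\nu$ at all initial nodes and $|\rho_{\nu,i}|\le4w_l\tau_{l,i}$ at all nodes. At an initial node choose $q$ such that $|\theta|\le\frac12$. During the stage we then have $\frac12\le\tau_{l,i}\le\frac32$ and $\tau_{l,i}\le(1+1/N_k)\tau_{l+1,i}$. By (7), $t$ can be chosen such that
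$$
|\rho_{\nu',i}|\le w_l\tau_{l,i}\le4w_{l+1}\tau_{l+1,i}.
$$
By (10), the limit point of this branch is feasible.

*Step 4: two small sets of parameters.* Put $V_k=w_{l_k}^3\sum_\nu\operatorname{vol}\mathcal A_\nu$, summed over the initial nodes of stage $k$. Then $\operatorname{vol}\mathcal P=64V_{k_0}$ and
$$
V_{k+1}=(1+1/T)(1+1/N_k)^{15N_k}\,V_k\le2e^{15}V_k\le\tfrac12\Theta V_k .
$$
Fix an initial node $\nu$ of stage $k$ and $a\in\mathcal A_\nu$. At each level $l$ of the stage, $\nu$ has at most $C(w_{l_k}/w_l)^3$ descendants, and their guesses lie within $C\eta_k$ of $a$. We discard $(a,b)$ in two cases.

*Case 1: for some node $\bar\nu$ of a level $l$ of the stage, equal to or descending from $\nu$, the equation $h^{l+1}+\operatorname{Diag}(a)x=b$ has a solution in $X_{\bar\nu}$.*

At such a solution,
$$
\rho_{\bar\nu}=\operatorname{Diag}(a-a_{\bar\nu})(x-x_{\bar\nu})+\chi_{\nu'}(\lambda_{\nu'}-\lambda_{\bar\nu})
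$$
holds for some child $\nu'$ of $\bar\nu$. By (8) and (9) we get $|\rho_{\bar\nu,j}|\le Cw_l$. The pair formed by the other two components of $\rho_{\bar\nu}$ lies within $CN_k^{-2}w_l$ of one of sixteen fixed segments of length at most $Cw_l$. As $\rho_{\bar\nu}$ is a translate of $b$, this confines $b$ to a set of volume at most $CN_k^{-2}w_l^3$. Summing over all $\bar\nu$ in the $5N_k$ levels gives at most $Cw_{l_k}^3/N_k$.

*Case 2: some descendant $\nu^+$ of $\nu$ of level $l_{k+1}$ has $a\notin\mathcal A_{\nu^+}$ and $\|\rho_{\nu^+}\|\le7w_{l_{k+1}}$.*

Here $1<|\theta|\le2T$. Since $\sigma$ runs from $1$ to $-1$ on $[2,4]$, the stage has a level $l\le l_{k+1}-N_k$, depending only on $a$ and $q$, with $|1+\theta\sigma_l|\le2T/N_k$. At the levels $l'\ge l$ of the stage we get
$$
|\tau_{l',j}|\le2T(1+l'-l)/N_k .
$$
Summing (7), we see that the ancestor $\bar\nu$ of $\nu^+$ of level $l$ satisfies $|\rho_{\bar\nu,j}|\le Cw_l/N_k$ and $\|\rho_{\bar\nu}\|\le Cw_l$. After summation over $q$ and $\bar\nu$, these $b$ again have volume at most $Cw_{l_k}^3/N_k$.

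Altogether the discarded parameters have volume at most
$$
C\sum_{k\ge k_0}V_k/N_k\le C\,\Theta^{-k_0}V_{k_0}.
$$
For large $k_0$ this is at most $\varepsilon\operatorname{vol}\mathcal P$.

*Step 5: conclusion.* Let $(a,b)\in\mathcal P$ not be discarded, and let $p\in B$ solve $h^{l'}+\operatorname{Diag}(a)x=b$ for some $1\le l'\le\infty$. The nodes of levels less than $l'$ whose boxes contain $p$ form a path starting at the root.

All initial nodes $\nu$ on this path satisfy $a\in\mathcal A_\nu$. This holds for the root. If it holds for $\nu$, then (8) and (10) give $\|\rho_{\nu^+}\|\le7w_{l_{k+1}}$ for the next initial node $\nu^+$ on the path. Since Case 2 does not occur, $a\in\mathcal A_{\nu^+}$.

If the path ended at a level $l$, then $h^{l'}(p)=h^{l+1}(p)$, and Case 1 would occur. Hence the path is infinite, and $l'=\infty$. This shows that the problem is infeasible for every $h^{l'}$ with finite $l'\ge1$, so it is unstable. It also shows that every feasible point lies on a branch with $\lim a_\nu=a$, so that $DH_z$ vanishes there. □

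## 6 Final remarks

Under Assumption 1.1, random right-hand sides and one random coefficient per equation yield convergent valid upper bounds almost surely, regardless of the number of variables. The bounds refer to the perturbed problem. By Section 5, no method based on enclosures can give such a guarantee for every unperturbed problem.

Our result is qualitative. We give no bound on the number of iterations, and Algorithm 1 is designed for a short convergence proof and not for efficiency. We do not know whether the number of boxes is, with high probability, polynomial in $1/\varepsilon$ for all data of class $C^{1,\alpha}$.

Two further questions remain open. Theorem 5.3 needs three equations, because Case 1 uses two components which are not being treated, and it leaves $C^1$ systems with two equations undecided. Furthermore, one might try to use the same random coefficient in all equations. The slides then follow lines in $\mathbb R^{m+1}$ and no longer decompose into planar ones, so Lemma 3.1 does not apply.
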